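# Nonconcave Externalities and the Message Cost of Evolutionary Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandholm (2005) showed that when total common payoffs are concave, a planner who knows nothing about agents' types can make efficient behavior globally stable by pricing the $n$ available actions. We determine how much communication is needed when concavity fails. The planner may use any anonymous, memoryless, Lipschitz continuous mechanism, and may assign actions by lottery. For every nonconcave game satisfying a generic nondegeneracy condition, $\Theta(\varepsilon^{-(n-1)})$ messages are necessary and sufficient to make all Nash equilibria $\varepsilon$-efficient at all type distributions. To obtain the same long run guarantee under all of Sandholm's admissible dynamics, $\Theta(\varepsilon^{-2(n-1)})$ messages are necessary and sufficient. Thus, requiring evolutionary stability squares the size of the message space. Both bounds apply to instances of Sandholm's own departure time and computer network models, which we show need not be concave.

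JEL Classification Numbers: C72, C73, D62, D82, D83

## 1. Introduction

A toll asks little of those who pay it. A commuter picks a departure time, a network user picks an application, and neither has to tell anyone why. Sandholm (2005) proved that choices like these can be all the communication a planner needs. If the total payoff from externalities is a concave function of aggregate behavior, then charging each action its current marginal externality leads a population to efficient play. The conclusion holds for every distribution of private preferences, from every initial condition, and under every adjustment process in a broad admissible class.

Concavity is easily lost. It fails when agents benefit from coordinating, and it can fail under pure congestion, as when the heaviest users of a network are not those most hurt by delay. The planner must then learn more about preferences. How much more? And how much of the additional communication is due to the demand for stability, over and above the demand for efficient equilibria?

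In this paper, we answer both questions up to constant factors for generic games. We keep Sandholm's population, payoffs, and dynamics, and enlarge the planner's toolkit. Each agent sends a message from a finite set. The planner observes the current distribution of messages, assigns actions, possibly at random, and collects payments. A price scheme is the special case in which the messages are the actions. We count the messages needed to keep expected welfare within $\varepsilon$ of its maximum at every type distribution. With $n$ actions, the answers are as follows.

| Total common payoffs | In every Nash equilibrium | In the long run, under all admissible dynamics |
|---|---|---|
| Concave | $n$ | $n$ |
| Nonconcave and nondegenerate | $\Theta(\varepsilon^{-(n-1)})$ | $\Theta(\varepsilon^{-2(n-1)})$ |

The first row is essentially Sandholm's theorem. The second row is our main result. Nondegeneracy asks only that at some point where concavity fails, no two actions be interchangeable to second order. Hence an arbitrarily small failure of concavity, in a single direction and near a single point, typically brings on the full exponents.

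The square has a simple explanation. Without concavity, several distinct outcomes can be nearly tied for efficiency. To choose among them the planner must learn types to precision $\varepsilon$, which takes order $\varepsilon^{-(n-1)}$ messages. If only equilibria matter, he can reuse these messages by changing their meanings as the message distribution changes. We show that stability takes this freedom away: if the relative meanings of messages vary, some admissible process cycles through inefficient states. A fixed point argument then produces order $\varepsilon^{-(n-1)}$ lotteries over the tied outcomes, each of which needs its own set of messages.

The mechanism that meets this lower bound gives each agent $K$ tokens to spread over the actions. She is assigned each action with probability equal to its share of her tokens, and the planner correlates these lotteries across agents. Suitable prices make this a potential game, and every equilibrium loses $O(K^{-1/2})$.

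Earlier work on evolutionary implementation either retains concavity, as in Sandholm (2002) and Lahkar and Mukherjee (2020), or changes the solution concept. Sandholm (2007) obtains efficiency without concavity as the stochastically stable outcome of logit choice in a finite population. Bandhu and Lahkar (2021) treat a game with strategic complementarities by means of type reports and dominant strategies. Babaioff, Mundel, and Nisan (2021) study the worst case performance of taxes on a binary choice. These papers do not bound the size of the message space.

Our question also belongs to the study of informational requirements. Calsamiglia (1977) showed that increasing returns can rule out finite dimensional message spaces, and Nisan and Segal (2006) tie the communication needed for efficiency to supporting prices. Our lower bound for Nash equilibrium uses a substitution argument of the kind familiar from this work. That stability can require extra messages is known from Jordan (1987), Mount and Reiter (1987), and Healy and Mathevet (2012), who count dimensions in classical economies. We know of no earlier matching bounds for the cost of global evolutionary stability.

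Several of our tools are borrowed. Lotteries are used to convexify economies by Prescott and Townsend (1984), and to obtain approximate implementation by Abreu and Sen (1991). The link between nonintegrability and improving cycles goes back to Carathéodory and Ville; see Hurwicz and Richter (1979). Our potential is a regularization in the manner of Moreau (1965), and our dominant strategy mechanism uses the random prices of Becker, DeGroot, and Marschak (1964).

Section 2 presents the model, and Section 3 states the main theorem. Section 4 constructs the token mechanism and proves the lower bounds. Sections 5 and 6 give extensions and applications. Section 7 constructs the dominant strategy mechanism, and Section 8 concludes. Numbered references to Sandholm (2005) are to the manuscript dated June 23, 2004.

## 2. The Model

### 2.1 Population Games

A unit mass of agents take actions in $S=\{1,\dots,n\}$, where $n\ge2$. Let $X$ be the simplex of action distributions, with vertices $e_1,\dots,e_n$, and let $T=\{v\in\mathbf R^n:\sum_i v_i=0\}$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of absolute values.

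An agent of type $\theta\in\mathbf R^n$ who takes action $i$ at distribution $x$ obtains $F_i(x)+\theta_i$, less any payment. The *common payoff function* $F$ is $C^2$ on a neighborhood of $X$. *Total common payoffs* are $\bar F(x)=x\cdot F(x)$. We fix $\Lambda>0$ such that $|\partial_i\bar F-\partial_j\bar F|\le\Lambda$ on $X$ for all $i,j$. Reassigning a mass $t$ of agents therefore changes $\bar F$ by at most $\Lambda t$.

A *type distribution* $\mu$ is any finite list of types, with positive masses $\mu_\theta$ that sum to one. A type may be listed more than once, since pooling its copies affects neither welfare nor equilibrium conditions. An *allocation* gives each type an action distribution $x_\theta\in X$. Maximal welfare is
$$W^*(\mu)=\max_{(x_\theta)}\ \bar F\Big(\sum_\theta\mu_\theta x_\theta\Big)+\sum_\theta\mu_\theta\,\theta\cdot x_\theta .$$

### 2.2 Mechanisms

The planner knows $F$ but not $\mu$. He chooses a finite set $M$ of *messages*. Let $Y$ be the simplex of distributions on $M$. An *assignment* is a point $a=(a_m)\in X^M$. Under it, a randomly selected fraction $a_{m,i}$ of the senders of $m$ take action $i$.

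A *mechanism* specifies, for each $y\in Y$, a probability distribution over assignments and a price $P_m(y)$ for each message. Writing $x=\sum_m y_ma_m$ for the resulting random action distribution, we define
$$\ell_m(y)=\mathbb E\,a_m,\qquad G_m(y)=\mathbb E[a_m\cdot F(x)]-P_m(y),\qquad R(y)=\mathbb E\,\bar F(x).$$
We require $\ell$, $G$, and $R$ to be Lipschitz continuous, with no bound on the Lipschitz constants. We call $\ell_m(y)$ the *lottery* attached to message $m$. Since prices are unrestricted, the planner can choose $G$ directly.

Mechanisms are thus anonymous and memoryless, and their assignments are binding. Sandholm's price schemes are the mechanisms with $M=S$ and $a_i=e_i$.

A mechanism and a type distribution define a population game. Its state space is $Z=\{z\ge0:\sum_m z_{\theta,m}=\mu_\theta\text{ for all }\theta\}$. At state $z$ the message distribution is $y=\sum_\theta z_\theta$, and payoffs and welfare are
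$$U_{\theta,m}(z)=\theta\cdot\ell_m(y)+G_m(y),\qquad W(z)=R(y)+\sum_{\theta,m}z_{\theta,m}\,\theta\cdot\ell_m(y).$$
The *loss* at $z$ is $W^*(\mu)-W(z)\ge0$. A state is a *Nash equilibrium* if every message sent by a type maximizes that type's payoff.

### 2.3 Evolutionary Dynamics

Following Sandholm, we call the dynamics $\dot z=g(z)$ *admissible* under four conditions.

- (LC) The field $g$ is Lipschitz.
- (FI) Solutions starting in $Z$ remain there.
- (PC) If $g(z)\ne0$, then $g(z)\cdot U(z)>0$.
- (NC) Every rest point is a Nash equilibrium.

Given (FI), condition (PC) is equivalent to his covariance condition. If $\Pi_Z$ denotes Euclidean projection onto $Z$, then
$$g^0(z)=\Pi_Z(z+U(z))-z$$
is admissible, because $g^0\cdot U\ge|g^0|^2$. Brouwer's theorem gives a zero of $g^0$, so equilibria exist.

We use two facts from Sandholm (2005, Propositions 2.1 and 4.2). First, the rest points of admissible dynamics are exactly the Nash equilibria. Second, if $U$ is the gradient of a function on $Z$, so that the game is a *potential game*, then all limit points of admissible dynamics are Nash equilibria.

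## 3. Approximate Implementation

### 3.1 The Planner's Problem

A mechanism is *Nash $\varepsilon$-efficient* if, for every $\mu$, every Nash equilibrium has loss at most $\varepsilon$. It is *globally $\varepsilon$-efficient* if, for every $\mu$, every limit point of every solution of every admissible dynamics has loss at most $\varepsilon$. The second property implies the first.

Let $N_{\rm Nash}(\varepsilon)$ and $N_{\rm glob}(\varepsilon)$ be the smallest numbers of messages in mechanisms with these properties.

### 3.2 The Main Result

Let $H(x)$ be the Hessian of $\bar F$ at $x\in X$, regarded as a symmetric operator on $T$. The function $\bar F$ fails to be concave on $X$ exactly when some $H(x)$ has a positive eigenvalue.

In that case, let $r+1$ be the largest size of a set $I\subseteq S$ for which there is a point $x\in X$ such that
$$H(x)\text{ has a positive eigenvalue, and } H(x)(e_i-e_j)\ne0\text{ for all distinct } i,j\in I. \tag{1}$$
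We always have $1\le r\le n-1$. We call $F$ *nondegenerate* if $r=n-1$. Nondegenerate games are open and dense among the nonconcave games in the $C^2$ topology. Openness is clear. Density follows because adding $\kappa x$ to $F(x)$ adds $2\kappa$ times the identity to $H(x)$.

**Theorem 3.1** (Message requirements):

*(i) If $\bar F$ is concave on $X$, then $N_{\rm Nash}(\varepsilon)=N_{\rm glob}(\varepsilon)=n$ for all $\varepsilon\ge0$.*

*(ii) Otherwise, there are constants $c,C>0$, depending only on $F$, such that for all $\varepsilon\in(0,1]$,*
$$c\,\varepsilon^{-r}\le N_{\rm Nash}(\varepsilon)\le C\varepsilon^{-(n-1)},\qquad c\,\varepsilon^{-2r}\le N_{\rm glob}(\varepsilon)\le C\varepsilon^{-2(n-1)}.$$
*In particular, if $F$ is nondegenerate, then $N_{\rm Nash}(\varepsilon)=\Theta(\varepsilon^{-(n-1)})$ and $N_{\rm glob}(\varepsilon)=\Theta(\varepsilon^{-2(n-1)})$.*

It follows that concavity is necessary and sufficient for exact implementation with finitely many messages. Footnote 8 of Sandholm (2005) observes that concavity is not necessary when the finite type set is fixed in advance. Here one mechanism must serve all finite type sets, as his price scheme does. The lower bounds use only types from a bounded set that depends on $F$ alone.

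## 4. Analysis

Part (i) is quick. Sandholm's Theorem 3.1 supplies a mechanism with $n$ messages and no loss. Conversely, give mass $1/n$ to each type $Be_i$. If $|M|<n$, total idiosyncratic payoffs at any state are at most $\frac Bn\sum_i\max_m\ell_{m,i}\le B(n-1)/n$. The loss is therefore at least $B/n-\Lambda$, which is unbounded in $B$.

The upper bound on $N_{\rm Nash}$ is Theorem 7.1. This section proves the other three bounds.

### 4.1 The Token Mechanism

**Proposition 4.1:** *For every $F$ and every integer $K\ge1$, there is a mechanism with $\binom{K+n-1}{n-1}$ messages that induces a potential game at every $\mu$ and is globally $\Lambda\sqrt{n/K}$-efficient.*

Taking $K=\lceil n\Lambda^2/\varepsilon^2\rceil$ gives the upper bound on $N_{\rm glob}$.

Let $M=\{m\in X:Km\in\mathbf Z^n\}$, the set of ways to place $K$ tokens on the actions. At each $y$, the planner uses a random assignment that attains
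$$R(y)=\max\Big\{\mathbb E\,\bar F\Big(\sum_m y_ma_m\Big):\ \mathbb E\,a_m=m\text{ for all }m\Big\}.$$
Thus $\ell_m(y)=m$. To define prices, we replace the constraint by a penalty. Put $\lambda=\Lambda\sqrt{nK/32}$ and
$$\Phi(y)=\max\Big\{\mathbb E\,\bar F\Big(\sum_m y_ma_m\Big)-\lambda\sum_m y_m|\mathbb E\,a_m-m|^2\Big\}.$$
Both maxima are over probability distributions on $X^M$, and are attained by compactness. As maxima of uniformly Lipschitz functions of $y$, both $R$ and $\Phi$ are Lipschitz.

**Lemma 4.2:** $R(y)\ge\Phi(y)-n\Lambda^2/(16\lambda)$.

*Proof:* Let $a$ attain $\Phi(y)$. For each $m$, choose a stochastic matrix on $S$ that carries $\mathbb E a_m$ to $m$ while moving mass $\frac12|\mathbb Ea_m-m|_1$. Apply this matrix to every realization of $a_m$. The result is feasible for $R(y)$, and the expectation of $\bar F$ falls by at most $\sum_m y_m\frac{\Lambda\sqrt n}{2}|\mathbb Ea_m-m|$. Now use the inequality $\frac{\Lambda\sqrt n}{2}t\le\lambda t^2+\frac{n\Lambda^2}{16\lambda}$. ∎

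Given $b\in X^M$, consider the following *token move*. A sender of $m$ picks up one of her tokens uniformly at random, and places it on an action drawn independently from $b_m$. Let $y+D_by$ be the message distribution after all agents make this move. The map $D_b$ is linear.

**Lemma 4.3:** *For all $y\in Y$, $b\in X^M$, and $s\in(0,1]$,*
$$\Phi(y+sD_by)-\Phi(y)\ \ge\ \frac sK\Big(\bar F\Big(\sum_m y_mb_m\Big)-\Phi(y)-\frac{2\lambda}K\Big).$$

*Proof:* Put $t=s/K$. Let $a$ attain $\Phi(y)$, and let $a'$ equal $a$ with probability $1-t$ and $b$ with probability $t$. Write $\bar a$ and $\bar a'$ for their expectations.

Independently, draw $\mathbf m$ from $y$, and obtain $\mathbf m'$ by making the token move with probability $s$. Then $\mathbf m'$ has distribution $y'=y+sD_by$, and
$$\mathbb E[\mathbf m'\mid\mathbf m]=(1-t)\mathbf m+t\,b_{\mathbf m},\qquad \mathbb E\big[|\mathbf m'-\mathbf m|^2\mid\mathbf m\big]\le 2s/K^2 .$$

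Define $a''_{m'}=\sum_m\Pr(\mathbf m=m\mid\mathbf m'=m')\,a'_m$ when $y'_{m'}>0$, and define it arbitrarily otherwise. In every realization, $\sum_{m'}y'_{m'}a''_{m'}=\sum_m y_ma'_m$. By Jensen's inequality and the decomposition into squared bias and variance,
$$\sum_{m'}y'_{m'}|\mathbb Ea''_{m'}-m'|^2\le\mathbb E|\bar a'_{\mathbf m}-\mathbf m'|^2\le(1-t)^2\sum_m y_m|\bar a_m-m|^2+\frac{2s}{K^2}.$$
Use $a''$ as a candidate in the definition of $\Phi(y')$. Since $(1-t)^2\le1-t$, we obtain
$$\Phi(y')\ge(1-t)\Phi(y)+t\,\bar F\Big(\sum_m y_mb_m\Big)-\frac{2\lambda s}{K^2}.\qquad∎$$

*Proof of Proposition 4.1:* Our choice of $\lambda$ gives $2\lambda/K+n\Lambda^2/(16\lambda)=\Lambda\sqrt{n/(2K)}$. By Rademacher's theorem and the two lemmas, almost every $y\in Y$ satisfies
$$K\,\nabla\Phi(y)\cdot D_by\ \ge\ \bar F\Big(\sum_m y_mb_m\Big)-R(y)-\Lambda\sqrt{n/(2K)}\qquad\text{for all }b.$$
Here gradients are taken within the affine hull of $Y$.

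Let $\zeta$ have a smooth density with compact support in the relative interior of $Y$. Put $\tilde\Phi(y)=(1-\kappa)^{-1}\mathbb E\,\Phi((1-\kappa)y+\kappa\zeta)$. This function is smooth on a neighborhood of $Y$ in its affine hull, and we extend it to be constant in the direction $(1,\dots,1)$. Set prices so that
$$G(y)=\nabla\tilde\Phi(y)=\mathbb E\,\nabla\Phi((1-\kappa)y+\kappa\zeta).$$
The gradient $\nabla\Phi$ is bounded, and the other terms in the inequality above are Lipschitz in $y$, uniformly in $b$. Averaging that inequality therefore introduces an error of $O(\kappa)$. For small $\kappa>0$,
$$K\,G(y)\cdot D_by\ \ge\ \bar F\Big(\sum_m y_mb_m\Big)-R(y)-\Lambda\sqrt{n/K}\qquad\text{for all }y\text{ and }b. \tag{2}$$

The induced game has potential $\tilde\Phi(y)+\sum_{\theta,m}z_{\theta,m}\,\theta\cdot m$. So it remains only to bound the loss at a Nash equilibrium $z$.

Let $(x^*_\theta)$ be an efficient allocation. Choose $b$ with $y_mb_m=\sum_\theta z_{\theta,m}x^*_\theta$, so that $\sum_m y_mb_m$ is the efficient action distribution. No agent of type $\theta$ gains by moving a random token to an action drawn from $x^*_\theta$. Summing these incentive constraints over agents and multiplying by $K$ yields
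$$\sum_{\theta,m}z_{\theta,m}\,\theta\cdot(x^*_\theta-m)+K\,G(y)\cdot D_by\le0 .$$
Together with (2), this says that $W^*(\mu)-W(z)\le\Lambda\sqrt{n/K}$. ∎

### 4.2 The Lower Bound for Nash Equilibrium

Suppose that (1) holds with $I=\{1,\dots,r+1\}$, and let $X_I$ be the face of $X$ spanned by these actions. We first show that a suitable background population turns the failure of concavity into a coordination problem for the remaining agents.

Given a *background population* of mass $1-\beta$ and a point $u\in X$, define $\Psi(u)$ as follows. Fix the remaining agents' action masses at $\beta u$, and maximize the sum of $\bar F$ and the background's idiosyncratic payoffs over allocations of the background. Call the type $(\Lambda+1)e_i$ *committed* to action $i$.

**Lemma 4.4:** *There are numbers $\beta,\gamma\in(0,1)$, a vector $\theta^*$, and a background population of mass $1-\beta$ with finitely many types, including mass at least $\gamma$ of each committed type, such that*
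$$\Psi(u)+\beta\,\theta^*\cdot u\le-\gamma(1-|u|^2)\qquad\text{for all }u\in X,$$
*with equality at $u=e_j$ for every $j\in I$.*

*Proof:* In the Appendix.

Fix a positive $\varepsilon<\min\{\beta/(4n^2),\gamma/2\}$ and a Nash $\varepsilon$-efficient mechanism. Larger values of $\varepsilon$ are covered by reducing the constant $c$ in Theorem 3.1. Let $J=\lfloor\gamma/(8\varepsilon)\rfloor$ and
$$\Xi=\{k\varepsilon:k=-J,\dots,J\}^r\times\{0\}^{n-r},\qquad\text{so that }|\Xi|\ge\big(\gamma/(8\varepsilon)\big)^r.$$

A *test distribution* consists of the background together with a *pivotal group* of mass $\beta$. The pivotal types are $\theta^*+t+\xi$. The shift $t\in X_I$ is common to the group, while $\xi$ has an arbitrary distribution on $\Xi$.

At any state, let avg denote the average over pivotal agents, with $m$ standing for an agent's message. Define
$$\tau=t+\operatorname{avg}\xi,\qquad\tau^+=\max_j\tau_j,\qquad\bar\ell=\operatorname{avg}\ell_m(y),\qquad\Delta=\operatorname{avg}|\ell_m(y)-\bar\ell|_1,$$
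and let $\delta(y)=\sum_i\big(1-\max_m\ell_{m,i}(y)\big)$.

**Lemma 4.5:** *At every state of every test distribution, the loss is at least*
$$\beta\sum_j\bar\ell_j(\tau^+-\tau_j)+\frac\gamma4\Delta+\gamma\,\delta(y). \tag{3}$$

*Proof:* Consider a realized assignment $a$. Let $u=\operatorname{avg}a_m$, and let $d$ be the mass of committed background agents who are denied their own action. Returning them to it raises welfare by at least $d$. So realized welfare is at most $\Psi(u)-d+\beta\operatorname{avg}(\theta\cdot a_m)$.

We have $\mathbb Ed\ge\gamma\delta(y)$. Each coordinate of $\xi-\operatorname{avg}\xi$ is at most $\gamma/4$ in absolute value, so
$$\mathbb E\operatorname{avg}(\theta\cdot a_m)=(\theta^*+\tau)\cdot\bar\ell+\operatorname{avg}\big[(\xi-\operatorname{avg}\xi)\cdot(\ell_m-\bar\ell)\big]\le(\theta^*+\tau)\cdot\bar\ell+\frac\gamma4\Delta .$$
Since $\mathbb Eu=\bar\ell$ and $\beta<1$, Lemma 4.4 gives
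$$W\le\beta\,\tau\cdot\bar\ell-\gamma\,\mathbb E(1-|u|^2)+\frac\gamma4\Delta-\gamma\delta(y).$$

A variable in $[0,1]$ with mean $u_j$ has mean absolute deviation at most $2u_j(1-u_j)$. Hence
$$\Delta\le\mathbb E\operatorname{avg}|a_m-u|_1\le2\,\mathbb E(1-|u|^2).$$

Finally, $\tau^+$ is attained at some $j\in I$, because $\tau_{r+1}\ge0$ and $\tau$ vanishes outside $I$. Assigning that action to the whole pivotal group shows that $W^*\ge\beta\tau^+$. Combining these bounds gives (3). ∎

All terms in (3) are nonnegative, so at an equilibrium each is at most $\varepsilon$. In particular, most pivotal agents hold nearly the same lottery. The next lemma shows that this lottery can be steered to any target in the $r$-dimensional set
$$X_I^\circ=\{q\in X_I:q_j\ge1/(2n)\text{ for all }j\in I\}.$$
Let $\mu^t$ be the test distribution with shift $t$ and with $\xi$ uniform on $\Xi$. Its state space $Z$ does not depend on $t$.

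**Lemma 4.6:** *For any continuous path $q:[0,1]\to X_I^\circ$, there is a connected set $\mathcal C\subseteq[0,1]\times X_I\times Z$, projecting onto $[0,1]$, with the following property. If $(s,t,z)\in\mathcal C$, then $z$ is a Nash equilibrium under $\mu^t$, and $|\bar\ell-q(s)|_1\le2n\varepsilon/\beta$.*

*Proof:* We use Browder's (1960) theorem: if $D$ is a nonempty compact convex subset of a Euclidean space and $f:[0,1]\times D\to D$ is continuous, then $\{(s,p):f(s,p)=p\}$ has a connected subset that projects onto $[0,1]$. Apply it to
$$f(s,t,z)=\Big(\Pi_{X_I}\big(t+q(s)-\bar\ell(z)\big),\ \Pi_Z\big(z+U^t(z)\big)\Big),$$
where $U^t$ is the payoff function under $\mu^t$.

At a fixed point, $z$ is an equilibrium. Since $\tau=t$ and $\tau^+\ge1/n$, inequality (3) yields
$$\sum_{j:\,t_j=0}\bar\ell_j\le n\varepsilon/\beta<1/(4n). \tag{4}$$
Also, $t_j>0$ only if $j$ maximizes $q_j-\bar\ell_j$ over $I$. This maximum is nonnegative, because $\sum_{j\in I}(q_j-\bar\ell_j)\ge0$. So if $\bar\ell_j>q_j$ for some $j\in I$, then $t_j=0$ and $\bar\ell_j>1/(2n)$, contradicting (4).

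Thus $\bar\ell_j\le q_j$ on $I$, and $|\bar\ell-q|_1=2\sum_{j\notin I}\bar\ell_j\le2n\varepsilon/\beta$ by (4). ∎

**Lemma 4.7:** *There are $c_1,C_1>0$, depending only on $F$, such that at every $(s,t,z)\in\mathcal C$, at least $c_1\varepsilon^{-r}$ messages satisfy $|\ell_m(y)-q(s)|_1\le C_1\varepsilon$.*

*Proof:* Lemma 4.6 implies that $\bar\ell_j\ge1/(4n)$ for $j\in I$. For each message $m$ sent by pivotal agents, let $\Xi_m$ be the set of $\xi\in\Xi$ for which $m$ is optimal for type $\theta^*+t+\xi$ at $y$. For $j\le r$, let $w_{m,j}=\max_{\Xi_m}\xi_j-\min_{\Xi_m}\xi_j$.

Fix $j\le r$. For every $m$, replace the $\xi$ of each pivotal sender of $m$ by a point of $\Xi_m$ with largest $j$th coordinate, leaving her message unchanged. The result is an equilibrium of another test distribution, with the same $y$ and $\bar\ell$. By (3), both $\tau^+-\tau_j$ and $\tau^+-\tau_{r+1}$ lie in $[0,4n\varepsilon/\beta]$ for this distribution. Since $\tau_{r+1}=t_{r+1}$, we get $|\tau_j-t_{r+1}|\le4n\varepsilon/\beta$.

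The same holds if we use points with smallest $j$th coordinate. The two values of $\tau_j$ differ by $\operatorname{avg}w_{m,j}$, which is therefore at most $8n\varepsilon/\beta$. Together with $\Delta\le4\varepsilon/\gamma$, this gives
$$\operatorname{avg}\Big(|\ell_m-q(s)|_1+\sum_{j\le r}w_{m,j}\Big)\le\frac{C_1}2\,\varepsilon,\qquad C_1=2\Big(\frac4\gamma+\frac{2n+8nr}\beta\Big).$$

By Markov's inequality, at least half of the pivotal group send messages for which the expression being averaged is at most $C_1\varepsilon$. Each such message has $|\Xi_m|\le(C_1+1)^r$, and so is sent by at most a fraction $(C_1+1)^r/|\Xi|$ of the group. There are therefore at least $|\Xi|/(2(C_1+1)^r)$ such messages. ∎

Taking any path $q$ proves that $N_{\rm Nash}(\varepsilon)\ge c_1\varepsilon^{-r}$.

### 4.3 The Lower Bound for Global Stability

So far, different targets $q$ could be served by the same messages. We now show that stability forbids this.

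Let $\underline\ell_i(y)=\min_m\ell_{m,i}(y)$ be the probability of action $i$ that no message can avoid, and let $\alpha(y)=1-\sum_i\underline\ell_i(y)$. When $\alpha(y)>0$, define the *normalized lotteries*
$$\hat\ell_m(y)=\frac{\ell_m(y)-\underline\ell(y)}{\alpha(y)}\in X .$$
Since $1-\max_m\ell_{m,i}\ge\sum_{j\ne i}\underline\ell_j$, we have
$$1-\alpha(y)\le\delta(y),\qquad\text{and hence}\qquad|\ell_m(y)-\hat\ell_m(y)|_1\le2(1-\alpha(y))\le2\delta(y). \tag{5}$$

**Proposition 4.8** (Rigidity): *In a globally $1$-efficient mechanism, $\hat\ell$ is locally constant on $\{y\in Y:\alpha(y)>0\}$.*

*Proof:* Let $\mathcal A$ be the space of $M\times S$ matrices whose rows and columns all sum to zero, with the entrywise inner product. Define $A(y)\in\mathcal A$ by
$$A_m(y)=\ell_m(y)-\frac1{|M|}\sum_{m'}\ell_{m'}(y).$$
Then $A(y)\ne0$ exactly when $\alpha(y)>0$, and $\hat\ell(y)$ is determined by the direction $A(y)/|A(y)|$. It suffices to show that this direction is locally constant at interior points of $Y$. The claim then extends to boundary points by continuity, because a small ball meets the interior of $Y$ in a convex set.

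Give mass $1/n$ to each type $Be_i$, where $B=2\Lambda+4$. States can be written as $z_{i,m}=y_m/n+\sigma_{m,i}$ with $\sigma\in\mathcal A$. Direct computation shows that
$$W(z)=R(y)+B/n+B\langle A(y),\sigma\rangle,\qquad U(z)\cdot\dot z=G(y)\cdot\dot y+B\langle A(y),\dot\sigma\rangle .$$
As $W^*\ge\min\bar F+B$, the loss at $\sigma=0$ is at least $2$.

Fix an interior point $y^0$ with $A(y^0)\ne0$. Choose a neighborhood $\mathcal O$ of $(y^0,0)$, interior to $Z$, on which the loss exceeds $1$. Suppose that there are points $y^1$ arbitrarily close to $y^0$ at which $A$ has a different direction. For such a point, put $y^t=(1-t)y^0+ty^1$, $A^t=A(y^t)$, and
$$v=\frac{A^0}{|A^0|}-\frac{A^1}{|A^1|},\qquad k^t=-\frac{G(y^t)\cdot(y^1-y^0)}{B|A^t|^2}\,A^t .$$
Then $\langle A^0,v\rangle>0>\langle A^1,v\rangle$. For $\rho,\kappa>0$, start at $(y^0,0)$ and follow four legs, each in unit time.

1. Move $y$ along the segment to $y^1$, with $\dot\sigma=k^t+\kappa A^t$ at $y^t$.
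2. Hold $y$ fixed and move $\sigma$ linearly by $-\rho v$.
3. Move $y$ back to $y^0$, with $\dot\sigma=-k^t+\kappa A^t$ at $y^t$.
4. Hold $y$ fixed and move $\sigma$ linearly by $\rho v-2\kappa\int_0^1A^t\,dt$.

This curve is closed. On legs 1 and 3, $U\cdot\dot z=\kappa B|A^t|^2>0$. On leg 2, $U\cdot\dot z=-\rho B\langle A^1,v\rangle>0$. On leg 4 it is positive once $\kappa/\rho$ is small. Since $k^t=O(|y^1-y^0|)$, the curve stays in $\mathcal O$ if we first take $y^1$ close to $y^0$ and then take $\rho$ and $\kappa$ small.

The matrices $A^0$ and $A^1$ are close and have different directions, so they are linearly independent. Hence $\dim Z=(|M|-1)+\dim\mathcal A\ge3$. By Lemma A.1 in the Appendix, some admissible dynamics has a periodic orbit in $\mathcal O$. This contradicts global $1$-efficiency. ∎

We can now complete the lower bound. Suppose that the mechanism of Section 4.2 is globally $\varepsilon$-efficient, and let $C_2=C_1+2/\gamma$. Since $X_I^\circ$ has dimension $r$, it contains at least $c_2\varepsilon^{-r}$ points whose pairwise $|\cdot|_1$ distances exceed $2C_2\varepsilon$, where $c_2>0$ depends only on $F$. Apply Lemma 4.6 to a path through all of these points.

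By (3), $\delta(y)\le\varepsilon/\gamma<1/2$ throughout $\mathcal C$, so $\alpha(y)>0$ there. Since $\mathcal C$ is connected, Proposition 4.8 shows that each message has a single normalized lottery $\hat\ell_m$ on all of $\mathcal C$.

By Lemma 4.7 and (5), each chosen point is within $C_2\varepsilon$ of $\hat\ell_m$ for at least $c_1\varepsilon^{-r}$ messages $m$. No message can serve two of the points. Therefore
$$|M|\ge c_1c_2\,\varepsilon^{-2r}.$$
Together with Theorem 7.1, this proves Theorem 3.1. ∎

## 5. Extensions

### 5.1 Positive Correlation for Each Type

Condition (PC) is an average over types, so it lets some types move against their own interests. One might suspect that the square comes from this allowance. When there are at least three actions, it does not. Consider the stronger condition

- (PC′) For each type $\theta$, if $g_\theta(z)\ne0$, then $g_\theta(z)\cdot U_\theta(z)>0$.

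**Theorem 5.1:** *If $n\ge3$, Theorem 3.1 remains true when (PC) is replaced by (PC′).*

*Proof:* In the Appendix.

Unlike the proof of Theorem 3.1, this argument uses types whose size depends on the mechanism.

### 5.2 Degenerate Games

For analytic games, which include all games with polynomial payoffs, we can determine the exponents without assuming nondegeneracy. Call actions $i$ and $j$ *equivalent* if $\partial_i\bar F-\partial_j\bar F$ is constant on $X$.

**Theorem 5.2:** *Suppose that $\bar F$ is real analytic and not concave on $X$, and that there are $k$ equivalence classes of actions. Then $N_{\rm Nash}(\varepsilon)=\Theta(\varepsilon^{-(k-1)})$ and $N_{\rm glob}(\varepsilon)=\Theta(\varepsilon^{-2(k-1)})$.*

*Proof:* For inequivalent $i$ and $j$, analyticity implies that $H(x)(e_i-e_j)\ne0$ on an open dense set. The set where $H(x)$ has a positive eigenvalue is open and nonempty. So (1) holds with $I$ containing one action from each class, which gives the lower bounds.

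For the upper bounds, choose $h\in\mathbf R^n$ with $h_i-h_j=\partial_i\bar F-\partial_j\bar F$ for equivalent $i,j$. Then $\bar F(x)-h\cdot x$ is a $C^2$ function $f$ of the $k$ class totals. Take the mechanism of Proposition 4.1 or Theorem 7.1 for the $k$-action game in which every action has common payoff $f$. Denote its ingredients by primes.

Append to each message a selection $\sigma$ of one action from each class. This multiplies the number of messages by at most $2^n$. Assign classes as before, ignoring the selections, and give action $\sigma(c)$ to an agent who is assigned class $c$. Set prices so that the payoff to message $(m,\sigma)$ is
$$G'_m+\sum_c\ell'_{m,c}\,(\theta+h)_{\sigma(c)} .$$
Every equilibrium then projects to an equilibrium of the smaller game with types $\theta'_c=\max_{i\in c}(\theta_i+h_i)$. Both $W$ and $W^*$ are unchanged by this projection. In the token mechanism $\ell'$ is constant, so the enlarged game is again a potential game. ∎

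## 6. Applications

Propositions 6.3 and 6.5 of the 2004 manuscript of Sandholm (2005) assert that $\bar F$ is concave in two congestion models. The examples below show that both assertions fail under the stated assumptions, and that Theorem 3.1(ii) applies instead.

### 6.1 Highway Congestion with Two Departure Times

Consider one street with delay function $c(u)=1+u^2$ and spillover function $s(u)=u$. Agents stay home, leave early, or leave late. If $x_1$ and $x_2$ are the masses of early and late drivers, then
$$\bar F(x)=-x_1c(x_1)-x_2c(x_2+s(x_1))=-x_1-x_2-x_1^3-x_2(x_1+x_2)^2 .$$
In the coordinates $(x_1,x_2)$, the Hessian has determinant $20x_1^2+28x_1x_2-4x_2^2$. At $(0.05,0.5)$ this equals $-1/4$. The Hessian there is indefinite and nonsingular, so the game is nonconcave and nondegenerate.

**Proposition 6.1:** *In this game, $N_{\rm Nash}(\varepsilon)=\Theta(\varepsilon^{-2})$ and $N_{\rm glob}(\varepsilon)=\Theta(\varepsilon^{-4})$.*

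In particular, no price scheme is efficient at all type distributions.

### 6.2 Congestion in a Computer Network

Consider one period, an outside option, and $n-1$ activities. Activity $a$ uses bandwidth $w_a>0$ and has delay cost $1+k_au$, where $k_a>0$ and $u$ is total bandwidth use. Writing $x$ for the vector of activity levels,
$$\bar F(x)=-\sum_ax_a-(k\cdot x)(w\cdot x).$$

**Proposition 6.2:** *If $k$ is proportional to $w$, then $n$ messages achieve exact global efficiency. If it is not, and the pairs $(k_a,w_a)$ are distinct, then $N_{\rm Nash}(\varepsilon)=\Theta(\varepsilon^{-(n-1)})$ and $N_{\rm glob}(\varepsilon)=\Theta(\varepsilon^{-2(n-1)})$.*

*Proof:* The Hessian is $-(kw^\top+wk^\top)$. It is negative semidefinite in the proportional case. Otherwise it has the positive eigenvalue $|k||w|-k\cdot w$, and its kernel is the orthogonal complement of $k$ and $w$. No switch between two actions lies in this kernel. Now apply Theorem 3.1. ∎

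The manuscript's proof of concavity infers that a nonsymmetric rank one matrix is positive semidefinite from the signs of its eigenvalues, and this inference is not valid. With linear delay costs, concavity holds only in the proportional case, in which the unpriced game already has a potential.

## 7. Comparison with Standard Mechanisms

The smaller bound in Theorem 3.1 can be attained by a coarse revelation mechanism with dominant strategies.

**Theorem 7.1:** *For every $F$ and $\varepsilon\in(0,1]$, there is a Nash $\varepsilon$-efficient mechanism with $O(\varepsilon^{-(n-1)})$ messages in which each type's set of optimal messages does not depend on the state.*

*Proof:* In the Appendix.

In this mechanism, an agent reports which action she would choose at each price vector in a finite grid. The planner uses the distribution of reports to select a distribution over the grid. He then draws a price vector for each agent and holds her to her report.

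The lottery attached to a report changes with the distribution of reports, and this flexibility is what saves messages. When $F$ is nonconcave and nondegenerate and $\varepsilon$ is small, Theorem 3.1 implies that the mechanism is not globally $\varepsilon$-efficient, even though honesty is dominant. For such games, evolutionary implementation needs asymptotically twice as many bits per agent as dominant strategy implementation.

## 8. Conclusion

When type distributions are unrestricted, concavity marks the exact limit of Sandholm's theorem, even among mechanisms that add messages and lotteries to prices. Beyond this limit, approximate evolutionary implementation is always possible. For nondegenerate games, and for all analytic ones, the number of messages it requires is of the order of the square of the number required by Nash implementation.

The lower bound for stability relies on the breadth of the admissible class, since our cycles are built to fit the mechanism. A planner who knew that agents follow the best response dynamic could use the mechanism of Section 7. We have not determined the message requirements for classes of dynamics between these two, or under (PC′) with two actions. Our lower bounds also do not cover planners who condition on the history of play.

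## Appendix

### A.1 From Improving Loops to Admissible Cycles

**Lemma A.1:** *Let $\dim Z\ge3$, and let $\mathcal O$ be an open subset of the relative interior of $Z$. Suppose that along some closed Lipschitz curve in $\mathcal O$, the product $U(z)\cdot\dot z$ is almost everywhere bounded below by a positive constant. Then some admissible dynamics has a periodic orbit in $\mathcal O$. If the same bound holds for each $U_\theta(z)\cdot\dot z_\theta$, the dynamics can be chosen to satisfy (PC′).*

*Proof:* Convolve the curve with a narrow smooth kernel in time. The new velocity is an average of nearby old velocities, and $U$ is continuous, so the strict inequalities persist.

In dimension at least three, embeddings are $C^1$ dense among smooth maps of the circle (Whitney's theorem; see Hirsch (1976, Chapter 2)). We may therefore assume that the curve is embedded. Extend its velocity to a smooth vector field $g^1$ on a tubular neighborhood within $\mathcal O$. Shrink the neighborhood so that the strict inequalities hold for $g^1$ throughout it.

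Let $\chi:Z\to[0,1]$ be smooth, compactly supported in this neighborhood, and equal to one on the curve. Put $g=\chi g^1+(1-\chi)g^0$. This field is Lipschitz and equals $g^0$ near the boundary of $Z$, so (LC) and (FI) hold. Where $\chi>0$ we have $g\cdot U>0$, and elsewhere $g=g^0$, so (PC) and (NC) hold. The curve is a periodic orbit of $g$.

Since $Z$ is a product over types, $g^0_\theta\cdot U_\theta\ge|g^0_\theta|^2$ for each $\theta$. The same reasoning therefore gives (PC′) under the stronger hypothesis. ∎

### A.2 Proofs Omitted from the Text

**The Proof of Lemma 4.4**

Condition (1) is open, so it holds at an interior point $x^0$ of $X$. Write $H=H(x^0)$ and $p=\nabla\bar F(x^0)$. Let $L$ bound the operator norm of $H(x)$ on $X$.

*Step 1: A quadratic problem.* Let $\lambda_0>0$ be the largest eigenvalue of $H$, with unit eigenvector $v_0$. By (1), there are orthogonal maps $O$ of $T$, arbitrarily close to the identity, such that $v=Ov_0$ satisfies $v\cdot H(e_i-e_j)\ne0$ for all distinct $i,j\in I$. For $\kappa>0$, put
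$$Q=O(\lambda_0\,\mathrm{Id}-H)O^\top+\kappa\,\mathrm{Id}.$$
Then $Q$ is positive definite and $Qv=\kappa v$.

The operators $(e_i-e_j)(e_i-e_j)^\top$, for $i<j$ in $S$, form a basis of the symmetric operators on $T$. In this basis the identity has all coefficients equal to $1/n$. Fix $O$ close to the identity. For all small $\kappa$, the operator $H+Q$ is then close to $\lambda_0\,\mathrm{Id}$, so that
$$(H+Q)^{-1}=\sum_{i<j}\omega_{ij}(e_i-e_j)(e_i-e_j)^\top\qquad\text{with all }\omega_{ij}>0 .$$

For $f=(f_{ij})_{i<j}$, let $Df=\sum f_{ij}(e_i-e_j)$. By least squares, the minimum of $\sum f_{ij}^2/\omega_{ij}$ subject to $Df=\eta$ is $\eta\cdot(H+Q)\eta$. Hence, for $b\in T$,
$$\psi(b):=\max_f\Big[\tfrac12(b+Df)\cdot H(b+Df)-\sum_{i<j}\frac{f_{ij}^2}{2\omega_{ij}}\Big]=\tfrac12\,b\cdot Hb+\tfrac12\,Hb\cdot Q^{-1}Hb ,$$
and the maximizer is linear in $b$. The last term is at least $(v\cdot Hb)^2/(2\kappa)$. Fix $\kappa$ so small that
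$$\psi(e_i-e_j)\ge2L+12\qquad\text{for all distinct }i,j\in I. \tag{6}$$

*Step 2: The population.* Choose $\bar f>0$ so that the maximizer lies in $[-\bar f,\bar f]^{\binom n2}$ whenever $b=u-e_1$ with $u\in X$. Choose convex piecewise linear functions $c_{ij}$ on $[-\bar f,\bar f]$ that approximate $f^2/(2\omega_{ij})$, with uniform errors summing to at most $1/2$.

For each pair $i<j$ and each linear piece of $c_{ij}$, of length $l$ and slope $s$, include a mass $\beta l$ of the type
$$\theta_i=-p_i-\beta s,\qquad\theta_j=-p_j,\qquad\theta_k=-p_j-\Lambda-1\quad(k\ne i,j).$$
For each $i$, include committed agents of mass $x^0_i-\beta(n-1)\bar f-\beta\mathbf 1_{\{i=1\}}$. The total mass is $1-\beta$. For small $\beta$, each committed mass is at least $\gamma:=\beta^2$.

In an allocation attaining $\Psi(u)$, committed agents take their own actions, and the agents of pair $(i,j)$ take $i$ or $j$. Any other assignment could be strictly improved, by the definition of $\Lambda$.

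Let $\beta(\bar f+f_{ij})$ be the mass of pair $(i,j)$ that takes $i$. These are optimally the agents with the lowest slopes. The pair's idiosyncratic payoff is then a constant minus $\beta f_{ij}(p_i-p_j)+\beta^2c_{ij}(f_{ij})$. The overall action distribution is $x^0+\beta(u-e_1+Df)$.

Expand $\bar F$ to second order at $x^0$. The first order terms in $f$ cancel, and the remainder is $o(\beta^2)$ uniformly in $u$ and $f$. So we can fix $\beta$ small enough that
$$\Psi(u)=\text{an affine function of }u+\beta^2\big(\psi(u-e_1)+\mathrm{err}(u)\big),\qquad|\mathrm{err}(u)|\le1. \tag{7}$$

*Step 3: The inequality on $X_I$.* The function $\Psi(u)+\frac12L\beta^2|u|^2$ is a maximum of convex functions of $u$. Hence
$$\Gamma(u)=\sum_{j\in I}u_j\Psi(e_j)-\Psi(u)+\tfrac12L\beta^2(1-|u|^2)$$
is concave on $X_I$. It vanishes at the vertices. Since $\psi$ is a quadratic form, (6) and (7) give
$$\Gamma\big(\tfrac{e_i+e_j}2\big)\ge\beta^2\big(\tfrac14\psi(e_i-e_j)-2\big)\ge\beta^2\big(\tfrac L2+1\big)\qquad(i\ne j\text{ in }I).$$
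Every $u\in X_I$ equals $\sum_{i,j}u_iu_j\frac{e_i+e_j}2$. Concavity therefore yields $\Gamma(u)\ge\beta^2(\frac L2+1)(1-|u|^2)$. With $\theta^*_j=-\Psi(e_j)/\beta$ for $j\in I$, this is the required inequality on $X_I$, and equality holds at the vertices.

*Step 4: The other actions.* For $j\notin I$, put $\theta^*_j=\theta^*_1-\Lambda-2\gamma/\beta$. Given $u\in X$, move its mass $t$ outside $I$ to action $1$, obtaining $u'\in X_I$. Then $\Psi(u)\le\Psi(u')+\beta\Lambda t$ and $|u'|^2\le|u|^2+2t$. So
$$\Psi(u)+\beta\theta^*\cdot u\le-\gamma(1-|u'|^2)-2\gamma t\le-\gamma(1-|u|^2).\qquad∎$$

**The Proof of Theorem 5.1**

Condition (PC′) implies (PC), so the upper bounds are unaffected. Since $g^0$ satisfies (PC′), global efficiency still implies Nash efficiency. Only Proposition 4.8 needs a replacement.

On $\mathcal C$ we have $\delta(y)<1/2$, so each action receives probability above $1/2$ from some message. These $n$ lotteries form a strictly diagonally dominant matrix, and so are linearly independent. Hence $A(y)$ has rank $n-1\ge2$. It is therefore enough to prove that the direction of $A$ is locally constant on the open set where its rank is at least two. As before, we need only consider an interior point $y^0$.

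Choose two vectors in $\mathbf R^n$ with independent images under $A(y^0)$. They have small neighborhoods $V_1,V_2$ such that $A(y)\theta^1$ and $A(y)\theta^2$ are uniformly independent for $\theta^j\in V_j$ and $y$ near $y^0$.

Suppose that $A$ has a different direction at points $y^1$ arbitrarily close to $y^0$. Define $y^t$ and $A^t$ as in Proposition 4.8. Then $A^1$ is not a multiple of $A^0$.

We claim that $A^0\theta$ and $A^1\theta$ are independent for some $\theta$. If not, then $A^1\theta=c(\theta)A^0\theta$ whenever $A^0\theta\ne0$. Comparing $\theta$, $\theta'$, and $\theta+\theta'$ shows that $c(\theta)=c(\theta')$ when $A^0\theta$ and $A^0\theta'$ are independent. As $A^0$ has rank at least two, $c$ is constant, a contradiction.

Independence is the nonvanishing of a polynomial in $\theta$, so it holds on a dense set. Pick $\theta^j\in V_j$ from this set, and write $a_j^t=A^t\theta^j$. Choose vectors $v_j\in\mathbf R^M$, with coordinates summing to zero, such that $a^0_j\cdot v_j>0>a^1_j\cdot v_j$.

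Let $p^t$ be the component of $a_1^t$ orthogonal to $a_2^t$, and put
$$k_2^t=\frac{a_1^t\cdot(y^1-y^0)}{|p^t|^2}\,p^t,\qquad k_1^t=y^1-y^0-k_2^t .$$
Then $k_j^t\cdot a_j^t=0$ and $k_j^t=O(|y^1-y^0|)$.

Give mass $1/4$ to each of the four types $\pm B\theta^j$, and start each at $y^0/4$. Let type $\pm B\theta^j$ follow four legs, each in unit time.

1. Move with velocity $\frac12k_j^t\pm\kappa a_j^t$ as $t$ runs from $0$ to $1$.
2. Move linearly by $\mp\rho v_j$.
3. Move with velocity $-\frac12k_j^t\pm\kappa a_j^t$ as $t$ runs from $1$ to $0$.
4. Move linearly by $\pm\big(\rho v_j-2\kappa\int_0^1a_j^t\,dt\big)$.

The message distribution follows $y^t$ on legs 1 and 3, and is constant on legs 2 and 4. The curve is closed. It is interior when $y^1-y^0$, $\rho$, and $\kappa$ are small.

For small $\kappa/\rho$, each type's velocity has inner product with $\pm A(y)\theta^j$ bounded below by a positive constant. That type's payoff vector is $\pm BA(y)\theta^j+G(y)$, up to a multiple of $(1,\dots,1)$. Since the curve does not depend on $B$, the typewise hypothesis of Lemma A.1 holds for large $B$.

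Finally, the states of opposite types differ by $O(\rho+\kappa)$ along the curve. Therefore
$$W\le\max\bar F+B\cdot O(\rho+\kappa),\qquad W^*\ge\min\bar F+\frac B4\sum_{j=1}^2\Big(\max_i\theta^j_i-\min_i\theta^j_i\Big).$$
The last sum is positive because $A^0\theta^j\ne0$. Taking $\rho$ and $\kappa$ small and then $B$ large makes the loss exceed $1$ near the curve. Lemma A.1 gives the required contradiction. ∎

**The Proof of Theorem 7.1**

*Messages.* Put $h=\varepsilon/(2n)$, $J=\lceil\Lambda/h\rceil+n$, and $\mathcal P=\{0,h,\dots,Jh\}^n$. Call a map $m:\mathcal P\to S$ *truthful* for $\theta$ if $m(p)$ maximizes $\theta_i-p_i$ for every $p$.

Consider the hyperplanes $\theta_i-\theta_j=kh$, for $i<j$ and integers $|k|\le J$. They are invariant under translation along $(1,\dots,1)$, so they cut $\mathbf R^n$ into $O(J^{n-1})$ open regions. All types in a region have the same unique truthful map. Let $M$ be the set of these maps, and choose for each $m\in M$ a type $\theta^m$ for which it is truthful. Every type lies in the closure of a region, and so has a truthful message.

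*The mechanism.* For a distribution $\nu$ on $\mathcal P$, let $a_m(\nu)=\sum_p\nu(p)e_{m(p)}$. Estimate the welfare of this assignment by
$$\hat W(y,\nu)=\bar F\Big(\sum_my_ma_m(\nu)\Big)+\sum_my_m\,\theta^m\cdot a_m(\nu).$$
By uniform continuity, some finite set of full support distributions contains an $h/2$-maximizer of $\hat W(y,\cdot)$ for every $y$. Draw $\nu$ from this set with probabilities proportional to $\exp(\hat W(y,\nu)/\eta)$. For small $\eta>0$,
$$\mathbb E\,\hat W(y,\nu)\ge\max_{\nu'}\hat W(y,\nu')-h\qquad\text{for all }y. \tag{8}$$

Use the assignment $a(\nu)$, and set prices so that $G_m(y)=-\mathbb E\sum_p\nu(p)\,p_{m(p)}$. The functions $\ell$, $G$, and $R$ are Lipschitz. The payoff to message $m$ is
$$\mathbb E\sum_p\nu(p)\big(\theta_{m(p)}-p_{m(p)}\big).$$
By full support, the optimal messages at every state are exactly the truthful ones.

Now fix an equilibrium $z$. Let $W(z,\nu)$ be the true welfare of the assignment $a(\nu)$.

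*The estimate is accurate.* Let $m$ be truthful for $\theta$. Suppose that $p$ and $p'$ differ by $h$ in one coordinate, with $m(p)=i$ and $m(p')=j$. Then both $\theta_i-\theta_j$ and $\theta^m_i-\theta^m_j$ lie in $[p_i-p_j,\ p'_i-p'_j]$, an interval of length at most $h$.

The grid is connected, so any two actions in the range of $m$ are joined by a chain of at most $n-1$ such pairs. Hence $\theta_i-\theta_i^m$ varies by at most $(n-1)h$ over that range. It follows that $W(z,\nu)-\hat W(y,\nu)$ varies by at most $(n-1)h$ over all $\nu$. By (8),
$$W(z)\ge\max_\nu W(z,\nu)-nh. \tag{9}$$

*Some $\nu$ is nearly efficient.* Take an efficient allocation, with action distribution $x^*$. Put $p_i^*=\max_j\partial_j\bar F(x^*)-\partial_i\bar F(x^*)\in[0,\Lambda]$. By the first order conditions, this allocation gives each type only actions that maximize $\theta_i-p^*_i$. Define
$$\mathcal P^*=\{p\in\mathcal P:0\le p_i-p_i^*<nh\text{ for all }i\},\qquad x(p)=\sum_my_me_{m(p)}.$$

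We claim that $x^*$ is in the convex hull of $\{x(p):p\in\mathcal P^*\}$. Given $w\in\mathbf R^n$, relabel the actions so that $w_1\ge\dots\ge w_n$. Choose $p\in\mathcal P^*$ with $p_i-p^*_i\in[(i-1)h,ih)$ for each $i$. If $i$ is optimal for a type at $p^*$, then every $j>i$ is strictly worse than $i$ at $p$. So that type's truthful messages satisfy $w_{m(p)}\ge w_i$. Summing over agents gives $w\cdot x(p)\ge w\cdot x^*$, and the claim follows from the separation theorem.

Choose $\nu$ on $\mathcal P^*$ with $\sum_p\nu(p)x(p)=x^*$. Each action that an agent receives under $a(\nu)$ is within $nh$ of maximizing $\theta_i-p_i^*$. Because the action distribution is $x^*$, both $\bar F$ and the total of the prices $p^*$ are the same as in the efficient allocation. Thus $W(z,\nu)\ge W^*(\mu)-nh$. By (9), the loss at $z$ is at most $2nh=\varepsilon$. ∎
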